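# A Short Proof of the Variational Bounds for Future Likelihood Gradient Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient estimators built from future likelihoods make variational inference practical for sequential models with discrete latent variables, but they are biased for the importance-weighted (IWAE) objective. The main theorem of Kim et al. (2020) says that, at any given parameter, they are unbiased for an ordered family of objectives below the IWAE objective. We prove this theorem in a few lines by adding a bounded perturbation to the IWAE objective. The proof uses no property of future likelihoods, and its conclusion is stronger: the objectives are ordered lower bounds at every parameter, and they can be made arbitrarily close to the IWAE objective. We also give a short proof for the particular objectives of Kim et al., and a complete proof of their convergence theorem.

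## 1. Introduction

Variational inference for sequential models with discrete latent variables usually relies on score-function gradient estimators, whose variance is large on long sequences. Kim et al. (2020) reduced this variance by replacing the future part of an importance weight with its conditional mean, the *future likelihood*. Doing so for one particle at a time gives their VIFLE estimator. Doing so for all particles gives the full-replacement (FR) estimator, and families of index sets interpolate between the two.

These estimators are biased for the IWAE objective (Burda et al., 2016). Theorem 1 of Kim et al. supports their use by asserting that, for each parameter $\phi_0$, there exist variational objectives whose gradients at $\phi_0$ are the means of the estimators. The values of these objectives at $\phi_0$ lie below the IWAE objective and decrease as the index sets grow. The original proof builds importance-ratio surrogates and analyzes them in four lemmas. One differentiates the surrogates, and three compare them by telescoping over time and applying Jensen's inequality across particles.

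In this paper, we show that the theorem needs none of these steps. The function $u\mapsto\delta\sin(u/\delta)$ has slope one at the origin and is bounded by $\delta$. With it, we can change the gradient of the IWAE objective by any vector while moving its values by at most $\delta$. Constant offsets spaced $2\delta$ apart then give the required order.

Section 2 recalls the estimators, and Section 3 defines our objectives. Section 4 states the theorem in a strengthened form, along with results on the original surrogates. Section 5 discusses earlier work. The whole proof of the main theorem is Appendix A, which is independent of the other appendices.

## 2. Preliminaries

### 2.1. State-space model and the IWAE objective

Fix a model parameter $\theta$ and an observation $x=x_{1:T}$, and write $p=p_\theta(x)$. The variational parameter $\phi$ ranges over an open subset of $\mathbb R^d$. The model and the approximate posterior factor as

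$$
p_\theta(x,z)=\prod_{t=1}^T p_\theta(x_t,z_t\mid x_{1:t-1},z_{1:t-1}),\qquad
q_\phi(z\mid x)=\prod_{t=1}^T q_\phi(z_t\mid z_{1:t-1},x).
$$

For $N$ independent particles with joint density $Q_\phi=\prod_i q_\phi(z^{(i)}\mid x)$, the IWAE objective is

$$
\mathcal L_{\rm IWAE}(\phi)=\mathbb E_{Q_\phi}[\log Z_\phi]\le\log p,
\qquad
Z_\phi=\frac1N\sum_{i=1}^N\frac{p_\theta(x,z^{(i)})}{q_\phi(z^{(i)}\mid x)}.
$$

Now fix a parameter $\phi_0$. The symbol $\mathbb E$ denotes expectation under $Q_{\phi_0}$, and all weights, scores and estimators are evaluated at $\phi_0$. Put

$$
s_{i,t}=\nabla_\phi\log q_\phi(z^{(i)}_t\mid z^{(i)}_{1:t-1},x),\qquad
g_{\rm low}=\nabla_\phi\log Z_\phi,\qquad
g_{\rm high}=(\log Z_{\phi_0})\sum_{i,t}s_{i,t}.
$$

We work under the usual conditions, which Kim et al. also use, partly implicitly.

- **(A1)** We have $0<p<\infty$, and the support of each $q_\phi$ covers that of the posterior.
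- **(A2)** The IWAE objective is finite near $\phi_0$ and can be differentiated under the integral sign at $\phi_0$. The gradient estimators of this section are integrable.

By the product rule, the gradient of $Q_\phi\log Z_\phi$ at $\phi_0$ is $Q_{\phi_0}(g_{\rm low}+g_{\rm high})$. Integrating gives the score-function identity

$$
\nabla\mathcal L_{\rm IWAE}(\phi_0)=\mathbb E[g_{\rm low}+g_{\rm high}].\tag{1}
$$

### 2.2. Future likelihood estimators

The importance weights and future likelihoods are

$$
w_t^{(i)}=\frac{p_\theta(x_t,z_t^{(i)}\mid x_{1:t-1},z^{(i)}_{1:t-1})}{q_{\phi_0}(z_t^{(i)}\mid z^{(i)}_{1:t-1},x)},\qquad
w^{(i)}_{s:t}=\prod_{u=s}^t w^{(i)}_u,\qquad
\Gamma_t^{(i)}=\mathbb E\big[w^{(i)}_{t+1:T}\mid z^{(i)}_{1:t}\big],
$$

where empty products equal one. The full weights $w^{(i)}=w^{(i)}_{1:T}$ are i.i.d. with mean $p$. For $A\subseteq\{1,\dots,N\}$, let

$$
W_t^A=\sum_{j\in A}w^{(j)}_{1:t}\Gamma^{(j)}_t+\sum_{j\notin A}w^{(j)},\qquad W=\sum_{j=1}^N w^{(j)}.
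$$

A *family* is a tuple $\mathcal S=(S_1,\dots,S_N)$ of index sets with $i\in S_i$. We write $\mathcal S\subseteq\mathcal S'$ if $S_i\subseteq S_i'$ for every $i$. The estimator of Kim et al. for $\mathcal S$ is $g_{\rm low}+g_{\mathcal S}$, where

$$
g_{\mathcal S}=\sum_{i=1}^N\sum_{t=1}^T\left(\log\frac{W_t^{S_i}}{W_{t-1}^{S_i}}\right)s_{i,t}.\tag{2}
$$

The subscript VIFLE stands for the family $S_i=\{i\}$, and FR for the family $S_i=\{1,\dots,N\}$.

## 3. Variational Objectives using Bounded Perturbations

### 3.1. Perturbed objective

Let $|\mathcal S|=\sum_i|S_i|$, an integer between $1$ and $N^2$.

**Definition 1** (Perturbed objective)**.** *Given $\varepsilon>0$, put $\delta=\varepsilon/(2N^2+1)$ and*

$$
\mathcal L_{\mathcal S}(\phi)=\mathcal L_{\rm IWAE}(\phi)-2\delta|\mathcal S|
+\delta\,\mathbb E\left[\sin\frac{\langle g_{\mathcal S}-g_{\rm high},\,\phi-\phi_0\rangle}{\delta}\right].\tag{3}
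$$

The second term sets the order of the objectives, and the third sets their gradients at $\phi_0$.

### 3.2. Relationship with the original surrogates

Kim et al. prove their existence theorem with different objectives, defined in their Appendix D. We denote these by $\mathcal J_{\mathcal S}$:

$$
\mathcal J_{\mathcal S}(\phi)=\mathbb E\left[\log Z_\phi+\sum_{i,t}
\frac{q_\phi(z_t^{(i)}\mid z^{(i)}_{1:t-1},x)}{q_{\phi_0}(z_t^{(i)}\mid z^{(i)}_{1:t-1},x)}
\log\frac{W_t^{S_i}}{W_{t-1}^{S_i}}\right].\tag{4}
$$

Both (3) and (4) depend on $\phi_0$, which Kim et al. express through a stop-gradient operation. In (4), the same log ratios determine both the value and the gradient. Ordering the values therefore calls on the endpoint values of $\Gamma_t$, the independence of the particles, and the concavity of the logarithm. This remains so if the three original comparison lemmas are merged into one. In (3), the value and the gradient are controlled separately, and none of these facts is needed.

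## 4. Theoretical Analysis

**Theorem 1.** *Assume (A1) and (A2), and let $\varepsilon>0$. For all families $\mathcal S\subseteq\mathcal S'$, the objectives (3) satisfy*

$$
\mathcal L_{\rm IWAE}(\phi)\ \ge\ \mathcal L_{\mathcal S}(\phi)\ \ge\ \mathcal L_{\mathcal S'}(\phi)\ \ge\ \mathcal L_{\rm IWAE}(\phi)-\varepsilon
\quad\text{for every }\phi,\tag{5}
$$

$$
\nabla\mathcal L_{\mathcal S}(\phi_0)=\mathbb E[g_{\rm low}+g_{\mathcal S}].\tag{6}
$$

*In particular, $\mathcal L_{\rm IWAE}\ge\mathcal L_{\rm VIFLE}\ge\mathcal L_{\rm FR}$, and the VIFLE and FR estimators are unbiased for the gradients of their objectives at $\phi_0$.*

Theorem 1 of Kim et al. follows by taking $\phi=\phi_0$ in (5). Our proof uses only the integrability of $g_{\mathcal S}$. It therefore also covers estimators that use a learned approximation of $\Gamma_t$, provided that they are integrable.

A reader may want the original conclusions for the particular functions (4). The next proposition supplies them. Its proof keeps the differentiation and telescoping steps of Kim et al., and replaces their three comparisons by a single use of $\log u\le u-1$.

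**Proposition 1.** *Assume (A1) and that $\mathcal L_{\rm IWAE}(\phi_0)$ is finite. If $\mathcal S\subseteq\mathcal S'$, then*

$$
\mathcal L_{\rm IWAE}(\phi_0)\ge\mathcal J_{\mathcal S}(\phi_0)\ge\mathcal J_{\mathcal S'}(\phi_0).
$$

*If (4) can be differentiated under the expectation, as the original proof also requires, then $\nabla\mathcal J_{\mathcal S}(\phi_0)=\mathbb E[g_{\rm low}+g_{\mathcal S}]$.*

Both constructions also satisfy the convergence statement, Theorem 2 of Kim et al. The objectives are expectations, so the limits are deterministic.

**Theorem 2.** *Assume (A1) and that $\mathcal L_{\rm IWAE}(\phi_0)$ is finite for some number of particles. Then $\mathcal J_{\rm VIFLE}(\phi_0)\to\log p$ as $N\to\infty$. With $\varepsilon=1/N$, also $\mathcal L_{\mathcal S}(\phi_0)\to\log p$, uniformly over $\mathcal S$.*

The finiteness hypothesis is necessary, since otherwise the IWAE objective equals $-\infty$ for every $N$.

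Our last result shows that the dependence on $\phi_0$ cannot be removed by any construction, and that the global bound (5) fails for the original surrogates.

**Proposition 2.** *There is a model with two binary latent variables in which the following hold for every $N$.*

*(i) No single function $F$ satisfies $\nabla F(\phi_0)=\mathbb E[g_{\rm low}+g_{\rm VIFLE}]$ for all $\phi_0$.*

*(ii) For some $\phi_0$, we have $\mathcal J_{\mathcal S}(\phi)>\log p$ for every family $\mathcal S$ and every $\phi\ne\phi_0$.*

## 5. Related Works

The estimators (2), the surrogates (4), and the statements that we reprove are due to Kim et al. (2020). Theirs is the only earlier proof known to us.

Surrogate losses designed to produce a given gradient estimator were developed by Schulman et al. (2015). The baseline term of DiCE (Foerster et al., 2018) changes a gradient estimator without changing the value of the objective, as the sine term in (3) does at $\phi_0$. Functions of the form $\delta\sin(u/\delta)$ are the textbook example of small functions whose derivatives are not small. Our contribution is the observation that this device, combined with spaced offsets, proves the whole theorem with global inequalities.

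The comparison in Proposition 1 is an instance of the convex ordering of likelihood estimates, which Mattei & Frellsen (2022) study systematically. Convergence of the IWAE objective was treated by Burda et al. (2016) for bounded weights, and by Maddison et al. (2017) under uniform integrability. Struski et al. (2023) bound the IWAE gap by the tangent inequality for the logarithm, and Appendix C applies the same inequality to the additional gap of $\mathcal J_{\rm VIFLE}$.

We prove Theorem 2 in full because two steps in Appendix E of Kim et al. are not justified as written. Summing their termwise estimates yields $\frac1N\sum_i|w^{(i)}-p|$, whereas their argument needs $|\frac1N\sum_i w^{(i)}-p|$. They also use, inside an expectation, a bound that holds only beyond a random value of $N$.

Expected updates that are not the gradient of any function are known in policy distillation (Czarnecki et al., 2019) and in discounted policy gradient methods (Nota & Thomas, 2019). Proposition 2(i) follows their idea of comparing mixed derivatives.

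## 6. Conclusion

We have proved the main theorem of Kim et al. (2020), with a stronger conclusion, from the score-function identity and two facts about the sine: it is bounded by one, and its slope at zero is one. Since the argument applies to any integrable estimator, the existence of such a lower bound does not by itself distinguish VIFLE from other biased estimators. This has no bearing on the variance reduction observed in their experiments. A guarantee specific to VIFLE would need further information, such as a bound on its bias.

## A. Proof of Theorem 1

Since $|\sin|\le1$, for every $\phi$ we have

$$
0\le(2|\mathcal S|-1)\delta\ \le\ \mathcal L_{\rm IWAE}(\phi)-\mathcal L_{\mathcal S}(\phi)\ \le\ (2|\mathcal S|+1)\delta\le\varepsilon.
$$

If $\mathcal S\subseteq\mathcal S'$ and $\mathcal S\neq\mathcal S'$, then $2|\mathcal S|+1\le2|\mathcal S'|-1$. This proves (5).

Put $v=g_{\mathcal S}-g_{\rm high}$. The gradient in $\phi$ of $\delta\sin(\langle v,\phi-\phi_0\rangle/\delta)$ equals $v$ at $\phi_0$, and its norm is everywhere at most the integrable variable $\|v\|$. By dominated convergence and (1),

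$$
\nabla\mathcal L_{\mathcal S}(\phi_0)=\mathbb E[g_{\rm low}+g_{\rm high}]+\mathbb E[v]=\mathbb E[g_{\rm low}+g_{\mathcal S}].\qquad\square
$$

## B. Proof of Proposition 1

At $\phi_0$, the density ratio in (4) has value one and gradient $s_{i,t}$. This gives the gradient formula. Since $W_T^A=W=W_0^\emptyset$, the sum over $t$ telescopes at $\phi_0$:

$$
\mathcal J_{\mathcal S}(\phi_0)=\mathcal L_{\rm IWAE}(\phi_0)-\sum_{i=1}^N\mathbb E\big[\log W_0^{S_i}-\log W_0^\emptyset\big],
\qquad W_0^A=|A|p+\sum_{j\notin A}w^{(j)}.\tag{7}
$$

Each $\log W_0^A$ is integrable. For $A=\emptyset$ this is the hypothesis, and otherwise $W_0^A$ is integrable and at least $p$.

It remains to show that $\mathbb E\log W_0^A$ is nondecreasing in $A$. For $A\subsetneq B$, the inequality $\log u\le u-1$ gives

$$
\mathbb E\log\frac{W_0^A}{W_0^B}\le\mathbb E\left[\frac{\sum_{j\in B\setminus A}(w^{(j)}-p)}{W_0^B}\right]=0,
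$$

because the numerator has mean zero and is independent of the denominator, which is at least $p$. $\square$

## C. Proof of Theorem 2

Suppose that the IWAE objective is finite with $m$ particles. Put $U=\sum_{j\le m}w^{(j)}$, so that $\log U$ is integrable and $K=\mathbb E\log(1+p/U)<\infty$. Let $N\ge m$ and $Z=W/N$. As $W\ge U$, the IWAE objective is also finite with $N$ particles. By (7),

$$
\log p-\mathcal J_{\rm VIFLE}(\phi_0)=\mathbb E[Y],\qquad
Y=\log\frac pZ+\sum_{i=1}^N\log\left(1+\frac{p-w^{(i)}}{W}\right).
$$

We have two pointwise bounds:

$$
Y\le2\left(\frac pZ-1\right),\qquad Y\le2N\log\left(1+\frac pU\right).
$$

The first follows by applying $\log u\le u-1$ to every term. For the second, each term of the sum is at most $\log(1+p/W)$, while $p/Z=Np/W\le(1+p/W)^N$ and $W\ge U$.

Let $\lambda=\mathbb E[e^{-w^{(1)}}]<1$, and choose $c>0$ with $e^c\lambda<1$. The event $\{Z<c\}$ is contained in $\{W-U<cN\}$. The latter event is independent of $U$, and Markov's inequality for $e^{-(W-U)}$ bounds its probability by $e^{cN}\lambda^{N-m}$. Using the first bound on $\{Z\ge c\}$ and the second on its complement, we get

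$$
\mathbb E[Y]\le2\,\mathbb E\left[\left(\frac pZ-1\right)\mathbf 1_{\{Z\ge c\}}\right]+2NK\,e^{cN}\lambda^{N-m}.
$$

The first term tends to zero by the strong law of large numbers and bounded convergence. The second tends to zero by the choice of $c$. Since $\mathcal J_{\rm VIFLE}(\phi_0)\le\mathcal L_{\rm IWAE}(\phi_0)\le\log p$, both objectives converge to $\log p$. Finally, (3) with $\varepsilon=1/N$ puts every $\mathcal L_{\mathcal S}(\phi_0)$ within $1/N$ of $\mathcal L_{\rm IWAE}(\phi_0)$. $\square$

## D. Proof of Proposition 2

Let $T=2$. Under the model, let $x$ be deterministic and let $z_1,z_2$ be independent fair bits, so that $p=1$ and $\Gamma_t=1$. For $\phi=(a,b)\in(0,1)^2$, set

$$
q_\phi(z_1=1)=a,\qquad q_\phi(z_2=1\mid z_1=1)=b,\qquad q_\phi(z_2=1\mid z_1=0)=\tfrac12.
$$

*(i)* Suppose that $F$ exists, and put $H=F-\mathcal L_{\rm IWAE}$. By (1) and (2), at every $\phi_0=(a,b)$,

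$$
\nabla H=\sum_{i,t}\mathbb E\left[\left(\log\frac{W_t^{\{i\}}}{W}-\log\frac{W_{t-1}^{\{i\}}}{N}\right)s_{i,t}\right]
=\sum_i\mathbb E\left[\left(\log\frac{W_1^{\{i\}}}{W}\right)s_{i,1}\right].
$$

The second equality uses two facts. First, $W_2^{\{i\}}=W$. Second, $s_{i,t}$ has mean zero given $z^{(i)}_{1:t-1}$ and the other particles, which together determine $W_{t-1}^{\{i\}}$.

Now $W-W_1^{\{i\}}=w_1^{(i)}(w_2^{(i)}-1)$ vanishes when $z_1^{(i)}=0$. The event $z_1^{(i)}=1$ has probability $a$, and on it $s_{i,1}=(1/a,0)$. Hence

$$
\partial_bH=0,\qquad
\partial_aH=\sum_i\mathbb E\left[\log\frac{W_1^{\{i\}}}{W}\,\middle|\,z_1^{(i)}=1\right].
$$

Given $z_1^{(i)}=1$ and the other particles, $W$ has mean $W_1^{\{i\}}$ and is constant exactly when $b=\frac12$. By strict concavity of the logarithm, $\partial_aH$ is zero for $b=\frac12$ and positive otherwise. This is impossible, since $\partial_bH=0$ makes $H$ independent of $b$.

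*(ii)* Take $\phi_0=(\frac12,\frac12)$, so that $q_{\phi_0}$ is the posterior and all the weights equal one. Every log ratio in (4) vanishes. By concavity of the logarithm, for $\phi\ne\phi_0$,

$$
\mathcal J_{\mathcal S}(\phi)=\mathbb E\log\left(\frac1N\sum_i\frac{q_{\phi_0}(z^{(i)})}{q_\phi(z^{(i)})}\right)
\ge\mathrm{KL}(q_{\phi_0}\,\|\,q_\phi)>0=\log p.\qquad\square
$$
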